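# The Smallest Variance of a Dimension Estimate in Random Connection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serra and Mandjes estimate intrinsic dimension by comparing degrees in two neighbourhood graphs, with radii $\epsilon$ and $2\epsilon$. For data that are uniform on a cube, the variance constant in their central limit theorem vanishes as $\epsilon\to0$. We ask how small it can be when the dimension $d$ is not an integer and the estimator is asymptotically unbiased. We determine the answer for every $d$, up to factors that depend only on the ambient dimension. It is of order $(d-m)^2$ just above a positive integer $m$, but of order $m-d$ just below it. The lower bound requires no regularity of the distribution. The same function of $d$ gives the order of the best constant in the square function inequality of Chousionis, Prat and Tolsa.

## 1 Introduction

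A common way to measure the dimension of a data set is to count close pairs and see how the count grows with the radius. This leads to the correlation dimension of Grassberger and Procaccia (1983), and to its two-scale version in Kégl (2002). Serra and Mandjes (2017) showed that a few rows of two adjacency matrices suffice for such an estimate, and derived its asymptotic distribution. For data with a density one matrix is enough; cf. Atamanchuk et al. (2023). An attraction of the two-matrix estimator is that it also makes sense in fractional dimensions.

The number of rows that one has to read depends on how much the vertices disagree about the growth of their neighbourhoods. Serra and Mandjes express this disagreement as a constant $\mathcal V_\epsilon$; see Theiler (1990) for an earlier study of the precision of such estimators. On a cube the disagreement comes only from the boundary, and it disappears at small radii. It is natural to ask how close a fractal distribution can come to this.

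Geometric measure theory gives a qualitative obstruction. Marstrand (1964) proved that the masses of small balls can follow an asymptotically exact power law on a set of positive measure only if the exponent is an integer. Chousionis, Prat and Tolsa (2016) proved a mean square version of this theorem, which is the closest earlier result to ours. Their constant comes from a compactness argument at a fixed exponent, and its dependence on the exponent is left undetermined.

In this paper we find that dependence, and with it the order of the smallest possible variance. The answer is not a function of the distance to the nearest integer. Dimension $2+\kappa$ is compatible with a variance of order $\kappa^2$, whereas dimension $2-\kappa$ forces a variance of order at least $\kappa$.

Section 2 sets up the problem, and Section 3 explains informally why the two sides of an integer differ. Section 4 states an inequality for the connection probabilities. Section 5 contains the main result and compares it with the literature. Section 6 concludes, and all proofs are in the Appendix.

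## 2 Model, Notation, and Problem Formulation

Let $X,X_1,\dots,X_n$ be independent points with distribution $F$ on $\mathbb R^D$. The matrix $\boldsymbol A_\epsilon$ records which pairs $X_i,X_j$ are within Euclidean distance $\epsilon$. With $B(x,\epsilon)$ the closed ball, put
$$
p_\epsilon(x)=F\{B(x,\epsilon)\},\qquad p_{\epsilon,1}=\mathbb E\,p_\epsilon(X),\qquad p_{\epsilon,2}=\mathbb E\,p_\epsilon(X)^2 .
$$

The estimator $\hat d_n$ is the base-two logarithm of the ratio between the sums of the first $N$ rows of $\boldsymbol A_{2\epsilon}$ and of $\boldsymbol A_\epsilon$. Its behaviour is governed by
$$
d_\epsilon=\log_2\frac{p_{2\epsilon,1}}{p_{\epsilon,1}},\qquad
\mathcal V_\epsilon=\mathbb E\left\{\frac{p_\epsilon(X)}{p_{\epsilon,1}}-\frac{p_{2\epsilon}(X)}{p_{2\epsilon,1}}\right\}^2 .
$$
Indeed, let $\epsilon$ be fixed and let $N\to\infty$ with $N=o(n)$. Under the non-degeneracy conditions in Theorem 2 of Serra and Mandjes (2017), $N^{1/2}(\hat d_n-d_\epsilon)$ is asymptotically Gaussian with variance $\mathcal V_\epsilon/(\log2)^2$. We use this only to interpret our results.

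We say that $F$ has *correlation dimension* $d$ if $\log p_{\epsilon,1}/\log\epsilon\to d$ as $\epsilon\to0$. This holds in particular if $d_\epsilon\to d$, that is, if the bias vanishes at small radii. Our problem is to find the order of
$$
v_D(d)=\inf\Big\{\limsup_{\epsilon\to0}\mathcal V_\epsilon:\ F\text{ is a distribution on }\mathbb R^D\text{ with }d_\epsilon\to d\Big\},\qquad 0\le d\le D .
$$

The letters $c,C$ denote positive constants that depend only on $D$ and on their subscripts. The relation $\asymp$ means equality up to such constants.

## 3 Role of the Integers

This section is heuristic. Start from the uniform distribution on a segment. There are two simple ways to change its dimension slightly.

The first is to bend it through a small angle $\alpha$ at every scale, as in a Koch curve. Bending changes lengths only to second order. The dimension rises by about $\alpha^2$, and the relative masses of balls fluctuate by about $\alpha^2$. The variance is then of order $\alpha^4$, or $(d-1)^2$.

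The second is to remove a small fraction $\kappa$ at every scale, as in a Cantor set. The dimension drops by about $\kappa$. At each radius, a fraction of order $\kappa$ of the points lies next to a gap at least as large as that radius, and these points see an error of order one. The variance is then of order $\kappa$, or $1-d$.

This suggests the function
$$
\omega(d)=\begin{cases}\min\{d,\ 1-d\},&0\le d\le1,\\[2pt] \min\{(d-m)^2,\ m+1-d\},&m\le d\le m+1,\quad m=1,2,\dots\end{cases}
$$
Dimension zero is special because a point cannot be bent.

Two possibilities have to be excluded to make this rigorous. Above an integer, one might cancel the fluctuations caused by bending by redistributing the mass. Below an integer, some other deformation might lower the dimension as cheaply as bending raises it.

## 4 An Inequality for the Connection Probabilities

For an exponent $d$, define
$$
W(\epsilon)=\epsilon^{-2d}\,p_{\epsilon,2},\qquad S(\epsilon)=\epsilon^{-2d}\,\mathbb E\big\{p_\epsilon(X)-2^{-d}p_{2\epsilon}(X)\big\}^2 .
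$$
The ratio $S/W$ measures how badly the doubling rule with exponent $d$ fails at individual vertices.

**Theorem 1.** *For every distribution $F$ on $\mathbb R^D$, every $d\in[0,D]$, and all integers $k_0\le k_1$,*
$$
\omega(d)\sum_{k=k_0}^{k_1}W(2^{-k})\le C\left\{\int_{2^{-k_1}}^{2^{-k_0}}S(\epsilon)\frac{d\epsilon}{\epsilon}+W(2^{-k_0})+W(2^{-k_1})\right\}.\tag{1}
$$
■

The proof has two main parts, one for each possibility in Section 3. We first show that where the doubling rule fails by much less than the *square* of the deviation from a plane, the distribution becomes flatter at smaller scales. This rests on a rigidity property of a quadratic limiting equation. We then show that, after averaging over locations, bending has a definite sign and cannot lower the dimension.

## 5 Order of the Smallest Variance

**Theorem 2.** *Let $0\le d\le D$.*

*(a) Every distribution on $\mathbb R^D$ with correlation dimension $d$ satisfies*
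$$
\limsup_{\epsilon\to0}\big\{(d_\epsilon-d)^2+\mathcal V_\epsilon\big\}\ge c\,\omega(d).
$$

*(b) There is a compactly supported distribution on $\mathbb R^D$ with $d_\epsilon\to d$ and $\limsup_{\epsilon\to0}\mathcal V_\epsilon\le C\omega(d)$.*

*In particular, $v_D(d)\asymp\omega(d)$, uniformly in $d$.* ■

**Remark 1.** To bring the asymptotic standard deviation below $|d-m|$, one needs of the order of $\mathcal V_\epsilon/(d-m)^2$ rows. For the most favourable distributions this number stays bounded as $d\downarrow m\ge1$. As $d\uparrow m$, it is at least $c/(m-d)$ at arbitrarily small radii, for every distribution with $d_\epsilon\to d$.

Theorem 1.1 of Chousionis, Prat and Tolsa (2016) implies that for each non-integer $d\in(0,D)$ there is a constant $c^*>0$ such that, for every $F$,
$$
\int_0^\infty S(\epsilon)\frac{d\epsilon}\epsilon\ge c^*\int_0^\infty W(\epsilon)\frac{d\epsilon}\epsilon .\tag{2}
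$$
The integral on the right is known as the Wolff energy.

**Corollary 1.** *The largest constant $c^*$ in (2) satisfies $c^*\asymp\omega(d)$.* ■

Several of our tools come from earlier work. Lemma 1 below adapts the compactness argument of Chousionis, Garnett, Le and Tolsa (2016) and of Chousionis, Prat and Tolsa (2016). Section 4 of the latter paper shows that a single bump of angle $\alpha$ on a line has a square function energy of order at most $\alpha^4$, which is the effect behind our first example. For integer exponents, conditions on the masses of balls are known to imply rectifiability or smoothness; see Preiss (1987), David et al. (2001), Preiss et al. (2009), and Tolsa and Toro (2015).

We measure flatness by a mean square version of the numbers of Jones (1990), and improve it by a blow-up in the manner of Allard (1972). The use of renewal theory for self-similar examples follows Lalley (1988). The steps that produce the two exponents are Lemmas 4–6.

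## 6 Discussion

At a non-integer dimension, the bias and the variance constant of the two-matrix estimator cannot both vanish at small radii. Theorem 2 gives the size of what must remain, and shows that self-similar distributions and their products with cubes are optimal up to constants.

The result concerns this estimator and the Euclidean metric, and is not a minimax bound over all estimators. Our constants are uniform in $d$ and $F$, but the proof does not give their dependence on $D$. That dependence would be of interest when the ambient dimension is much larger than the intrinsic one.

## Appendix

Write $B_t=B(0,t)\subset\mathbb R^D$, and let $U_t$ be the open disc of radius $t$ about the origin of $\mathbb R^m$. Convergence of measures is tested against continuous functions with compact support. A radius is *dyadic* if it is an integer power of two.

Besides textbook facts about Sobolev spaces and renewal theory, we use the following result of Kirchheim and Preiss (2002, Section 1).

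> **(KP)** Suppose that a non-zero Radon measure on $\mathbb R^D$ gives equal mass to any two balls of equal radius centred on its support. Then, for some integer $k$, it is a constant multiple of $k$-dimensional Hausdorff measure on its support. Near almost every point, the support is a $k$-dimensional analytic submanifold.

A non-zero measure is *$m$-uniform* if balls of radius $t$ centred on its support have mass equal to a fixed multiple of $t^m$. Suppose that, within an open ball, the support of such a measure is non-empty and lies in an $m$-plane. By (KP), every small disc of that plane centred on the support lies in the support. By connectedness, the measure is then a multiple of Lebesgue measure on the plane, throughout the ball.

### Proof of Theorem 1

Denote the sum in (1) by $\Sigma$ and the expression in braces by $\mathcal R$. Let $\mathcal D_k$ be the $k$-th generation of a dyadic grid, scaled so that its cubes $Q$ have diameter $2^{-k}$. Write $x_Q$ for the centre of $Q$. For $R\ge1$,
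$$
c\,W(2^{-k})\le 4^{kd}\sum_{Q\in\mathcal D_k}F\{B(x_Q,R2^{-k})\}^3\le C_R\,W(2^{-k}),\tag{3}
$$
because both quantities are comparable to $4^{kd}\sum_QF(Q)^3$. Hence $W(\epsilon)\asymp W(\epsilon')$ for $\epsilon\le\epsilon'\le2\epsilon$, and $S\le CW$. Also $W(t\epsilon)\le t^{-2d}W(\epsilon)$ for $t\le1$.

**Small exponents.** Let $\Gamma(\epsilon)$ be the probability that $\{X_1,X_2,X_3\}$ has diameter at most $\epsilon$. Then $\Gamma(\epsilon)\le p_{\epsilon,2}\le\Gamma(2\epsilon)$. A triple with diameter in $(\epsilon,2\epsilon]$ has a point whose distances to both others lie in $(\epsilon/2,2\epsilon]$. Therefore
$$
\Gamma(2\epsilon)-\Gamma(\epsilon)\le3\,\mathbb E\{p_{2\epsilon}(X)-p_{\epsilon/2}(X)\}^2\le C\epsilon^{2d}\{d^2W(\epsilon)+S(\epsilon)+S(\epsilon/2)\}.
$$
Integrating against $\epsilon^{-2d-1}d\epsilon$ over $[2^{-k_1},2^{-k_0}]$ gives $(4^d-1)\Sigma\le C(d^2\Sigma+\mathcal R)$. This proves (1) for $d\le d_0$, where $d_0\in(0,1/2)$ depends only on $D$.

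Now fix $m\in\{1,\dots,D\}$. Let $I_1=[d_0,3/2]\cap[0,D]$, and let $I_m=[m-1/2,m+1/2]\cap[0,D]$ for $m\ge2$. It remains to prove that, for $d\in I_m$,
$$
(d-m)^2\,\Sigma\le C\mathcal R\qquad\text{and}\qquad(m-d)\,\Sigma\le C\mathcal R.\tag{4}
$$

**Local quantities.** Fix a smooth function $\Phi$ on $[0,\infty)$ with $\Phi'<0$ on $[0,1)$, $\Phi=0$ on $[1,\infty)$, and $\int_{\mathbb R^m}\Phi(|u|^2)\,du=1$. For $y\in\mathbb R^D$ and $u\in\mathbb R^m$ put
$$
K_r(y)=r^{-m}\Phi(|y|^2/r^2),\qquad\phi_r(u)=r^{-m}\Phi(|u|^2/r^2),\qquad\chi_r(u)=-r^{-m}\Phi'(|u|^2/r^2),
$$
and let $c_0=\int\chi_r>0$. For a Radon measure $\nu$ and $R\ge20$, define
$$
\rho_r=K_r*\nu,\qquad e_R(y)=\int_0^R\big[\nu\{B(y,t)\}-2^{-d}\nu\{B(y,2t)\}\big]^2dt .
$$
Writing $K_r$ as a mixture of indicators of balls and using the Cauchy–Schwarz inequality gives
$$
|\rho_{2r}-2^{d-m}\rho_r|\le Cr^{-m-1}e_R^{1/2},\qquad r\le1.\tag{5}
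$$

Let $b=\min_L\int_{B_{20}}\operatorname{dist}(y,L)^2d\nu$, where $L$ ranges over affine $m$-planes. We use three functionals, each homogeneous of degree three in $\nu$:
$$
\mathsf S_R(\nu)=\int_{B_R}e_R\,d\nu,\qquad\mathsf B(\nu)=\nu(B_{20})^2\,b,
$$
$$
\mathsf X(\nu)=(d-m)^2\nu(B_{20})^3+\nu(B_{20})\,b^2+\min_{\theta\in\mathbb R}\int_{B_{20}}(\rho_1-\theta)^2d\nu .
$$

For a cube $Q$ of diameter $r$, put $\nu^Q(A)=r^{-d}\nu(x_Q+rA)$ and $\mathsf X(\nu,Q)=r^d\mathsf X(\nu^Q)$, and likewise for $\mathsf S_R$ and $\mathsf B$. Explicitly, with $B_Q=B(x_Q,20r)$ and $b_Q=\min_L\int_{B_Q}\operatorname{dist}(y,L)^2d\nu$,
$$
\begin{aligned}
\mathsf X(\nu,Q)&=(d-m)^2\frac{\nu(B_Q)^3}{r^{2d}}+\frac{\nu(B_Q)\,b_Q^2}{r^{2d+4}}+r^{2(m-d)}\min_\theta\int_{B_Q}(\rho_r-\theta)^2d\nu,\\
\mathsf B(\nu,Q)&=r^{-2d-2}\,\nu(B_Q)^2\,b_Q .
\end{aligned}\tag{6}
$$

Divide the cube of diameter one centred at the origin into $2^{kD}$ equal cubes. Let $\mathsf X^{(k)}(\nu)$ and $\mathsf B^{(k)}(\nu)$ be the sums of the quantities in (6) over these cubes. Their balls $B_Q$ lie in $B_{20}$, so (5) gives
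$$
\mathsf X^{(k)}\le C_k(\mathsf X+\mathsf S_{20}).\tag{7}
$$

**Lemma 1.** *Let $d_j\in I_m$ and $R_j\to\infty$. Let $\nu_j(B_4)>0$ and $\mathsf S_{R_j}(\nu_j)=o\{\nu_j(B_4)^3\}$, computed with exponent $d_j$. After passing to a subsequence and multiplying each $\nu_j$ by a constant, $d_j\to m$ and $\nu_j\to\nu_\infty$, where $\nu_\infty$ is $m$-uniform and its support meets $B_4$. Moreover, if $y_j\to y$ and $e_{R_j}(y_j)\to0$ along a subsequence, then $y\in\operatorname{supp}\nu_\infty$.*

*Proof.* Choose $x_j\in B_4$ with $e_{R_j}(x_j)=o\{\nu_j(B_4)^2\}$, and normalise so that $\nu_j\{B(x_j,8)\}=1$. Then $e_{R_j}(x_j)\to0$ and $\mathsf S_{R_j}(\nu_j)\to0$. Along a subsequence,
$$
\nu_j\{B(x_j,2t)\}-2^{d_j}\nu_j\{B(x_j,t)\}\to0\quad\text{for almost every }t.
$$
The measures are therefore locally bounded, and we may assume that $\nu_j\to\nu_\infty$, $x_j\to x$ and $d_j\to d$.

Put $h_y(t)=\nu_\infty\{B(y,t)\}$. If $y$ is as in the last assertion, then $h_y(2t)=2^dh_y(t)$ for almost every $t$, and hence for all $t$ by right continuity. The same holds for $x$. Thus
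$$
h_y(t)=2^{-kd}h_y(2^kt)\le2^{-kd}h_x(2^kt+|x-y|)=h_x(t+2^{-k}|x-y|).
$$
Letting $k\to\infty$, and then exchanging $x$ and $y$, gives $h_y=h_x$. This function is positive because $h_x(8)\ge1$, so $x$ and $y$ belong to the support.

Conversely, every point of the support is such a point $y$, since $\mathsf S_{R_j}(\nu_j)\to0$. By (KP), $h_x(t)/t^k$ has a positive finite limit as $t\to0$, for some integer $k$. The doubling identity forces $d=k=m$ and makes $h_x(t)/t^m$ constant. ∎

The next lemma describes nearly flat measures. We write $e=e_{R_j}$ and usually omit the index $j$. The symbols $O$ and $o$ refer to $j\to\infty$ and are uniform in $y$.

**Lemma 2.** *For the normalised sequence of Lemma 1, suppose that $\mathsf X(\nu_j)+\mathsf S_{R_j}(\nu_j)=O(\eta^2)$, where $0<\eta=\eta_j\to0$. Choose orthonormal coordinates $y=(u,z)\in\mathbb R^m\times\mathbb R^{D-m}$ in which the plane $z=0$ attains $b$ and the centre of $B_{20}$ has $u=0$. Let $\nu'$ be the restriction of $\nu$ to $B_{19}$, and let $\bar\nu$ be its image under $y\mapsto u$. After passing to a subsequence and multiplying by constants with a positive limit, the coordinate systems converge and the following hold.*

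*(i) We have $b+|d-m|=O(\eta)$. In the interior of $B_{20}$, the measure $\nu_\infty$ is Lebesgue measure on the plane $z=0$.*

*(ii) Let $M=16D$ and $a_j=(\bar\nu-du)/\eta$. Then $\int\varphi\,da_j=O(\|\varphi\|_{C^{M+1}})$, uniformly over smooth $\varphi$ vanishing outside $U_{12}$.*

*(iii) For $y\in B_{19}$ with $u\in U_{11}$, we have $|z|^2=O\{\eta+e(y)^{1/2}\}$.*

*(iv) For fixed $r\le1$ and $y\in B_{19}$ with $u\in U_{10}$, we have $\rho_r(y)-1=O\{\eta+e(y)^{1/2}\}$ and*
$$
\rho_r(y)=1+\eta\,(\phi_r*a_j)(u)-q_r(y)+O\{\eta^2+e(y)\},
$$
*where $q_r(y)=r^{-2}\int\chi_r(u-u')|z-z'|^2\,d\nu'(u',z')$.*

*Proof.* The estimate in (i) follows from the definition of $\mathsf X$. The planes pass within distance $4+o(1)$ of the centre of $B_{20}$, so we may assume that the coordinates converge. Inside $B_{20}$ the limit measure lies in the limit plane, and is therefore a multiple of Lebesgue measure on it. The minimiser $\theta$ in $\mathsf X(\nu_j)$ converges to that multiple. Dividing $\nu_j$ by this minimiser gives (i), together with $\int_{B_{20}}(\rho_1-1)^2d\nu=O(\eta^2)$.

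*Step 1: there are no large holes.* Put $\ell=\eta^{1/(8D)}$. We claim that for some $c'>0$ and all large $j$,
$$
\nu\{y\in B_{18}:|u-u_0|\le\ell\}\ge c'\ell^m\qquad\text{for all }u_0\in U_{15}.\tag{8}
$$
Call $y\in B_{17}$ *good* if $e(y)\le\eta$ and $|z|^2\le\eta^{1/2}$. The other points of $B_{17}$ have total mass $O(\eta^{1/2})$.

For a good point, consider $\int_t^{2t}s^{-d-1}\nu\{B(y,s)\}\,ds$ at dyadic $t\in[\ell/8,1]$. Doubling $t$ changes it by $O(t^{-d-1}\eta^{1/2})$, and these changes sum to $o(1)$. At $t=1$ it is bounded away from zero and infinity, by (i). Also $t^{d-m}\to1$ uniformly in this range. Hence $t^{-m}\nu\{B(y,t)\}$ is bounded away from zero and infinity for $\ell/2\le t\le1$.

Let $t$ now denote the distance from $u_0$ to the projection of the good points. It suffices to show that $t<\ell/2$. Suppose that this fails along a subsequence. By (i), $t\to0$. Take a good point $y=(u,z)$ with $|u-u_0|\le2t$, and put $\tilde\nu=t^{-d}\nu(y+t\,\cdot)$.

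Each fixed ball about the origin has $\tilde\nu$-mass bounded away from zero and infinity. Moreover $\mathsf S_{1/t}(\tilde\nu)=O(t^{-3d-1}\eta^2)=o(1)$. On each fixed ball, the squared normal coordinate has $\tilde\nu$-integral $O(t^{-d-2}\eta^{1/2})=o(1)$. By Lemma 1, a subsequence of the $\tilde\nu$ converges to a positive multiple of Lebesgue measure on the horizontal plane.

It follows that the ball $B((u_0,z),t/2)$ has $\nu$-mass at least a constant times $t^d$, which is much larger than $\eta^{1/2}$. This ball therefore contains a good point, contrary to the definition of $t$. This proves (8).

*Step 2: passing to Lebesgue measure.* Put $A_r=\phi_r*\bar\nu-1$. The estimates in this step are uniform over dyadic $r\in[\ell^{1/2},1]$. For $y\in B_{18}$, the Lipschitz property of $\Phi$ and iteration of (5) give, respectively,
$$
|\rho_r(y)-1-A_r(u)|=O\{r^{-m-2}(|z|^2+\eta)\},\qquad|\rho_r(y)-\rho_1(y)|=O\{r^{-m-1}(\eta+e(y)^{1/2})\}.
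$$
Hence $\int_{B_{18}}|A_r(u)|\,d\nu=O(r^{-m-2}\eta)$.

Cover $U_{14}$ by disjoint cubes of side $\Lambda\ell$ inside $U_{15}$. If $\Lambda=\Lambda(D)$ is large, any polynomial of degree less than $M$ has at least half its maximum modulus on some disc of radius $\ell$ inside such a cube. Apply this to the Taylor polynomial of $A_r$ on each cube, and use (8) on the resulting disc. Since $(\ell/r)^M\le\ell^{M/2}=\eta$, we obtain
$$
\int_{U_{14}}|A_r|\,du=O\Big(\int_{B_{18}}|A_r(u)|\,d\nu+\ell^Mr^{-m-M}\Big)=O(r^{-m-2}\eta).\tag{9}
$$

*Step 3: proof of (ii).* Let $\|\varphi\|_{C^{M+1}}\le1$. Define $\varphi_0=\varphi$ and $\varphi_{k+1}=\varphi_k-\phi_{2^{-k}}*\varphi_k$. These functions vanish outside $U_{14}$. Each of the last $M+1$ operators in this recursion gains a factor $C2^{-k}$ at the cost of a derivative, and each of the others has norm at most two. Thus $\|\varphi_k\|_\infty\le C2^{-kM}$. If $k_*$ is the first index with $2^{-k_*}<\ell^{1/2}$, then (9) gives
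$$
\int\varphi\,(d\bar\nu-du)=\sum_{k<k_*}\int\varphi_kA_{2^{-k}}\,du+\int\varphi_{k_*}(d\bar\nu-du)=O(\eta).
$$

*Step 4: proof of (iii) and (iv).* Let $u\in U_{11}$, $|z|\le1$ and $r\in\{1/2,1\}$. In the integral defining $\rho_r(y)$, replacing $|z-z'|^2$ by $|z|^2$ costs $O(\eta+|z|\eta^{1/2})$. By (ii) and Taylor's formula,
$$
\rho_r(y)=1-c_0r^{-2}|z|^2+O(\eta+|z|\eta^{1/2}+|z|^4).
$$
Subtracting the two expansions and using (5) gives (iii) for $|z|\le t_0$, where $t_0\in(0,1)$ is small and fixed. For $y\in B_{19}$ with $|z|>t_0$, the last assertion of Lemma 1 shows that $e(y)$ is bounded away from zero for large $j$. So (iii) holds there too.

In particular, $\int_{u\in U_{11}}|z|^4d\nu'=O(\eta^2)$. For $|z|\le t_0$, part (iv) now follows by expanding $\Phi$ in $|z-z'|^2/r^2$. For $|z|>t_0$ it holds because all terms other than the remainder are bounded. ∎

For a vector-valued $f\in L^2(\mathbb R^m)$, write
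$$
\delta_hf(u)=f(u+h)-f(u),\qquad\delta_h^2f=\delta_hf+\delta_{-h}f,\qquad G_r(u)=r^{-2}\int\chi_r(h)|\delta_hf(u)|^2dh .
$$
The next lemma gives the sign of the effect of bending.

**Lemma 3.** *Let $\psi\in C_c^\infty(\mathbb R^m)$, $\zeta=\psi^4$ and $r\le1$. Let $\varphi_1,\varphi_2$ be convolutions of $\zeta$ with symmetric probability measures on $U_{2r}$. Then*
$$
\int(\varphi_1G_r-\varphi_2G_{2r})\,du\ge\frac1{8r^2}\iint\zeta(u)\chi_r(h)|\delta_h^2f(u)|^2dh\,du-C'r^2\|f\|_2^2,
$$
*where $C'$ depends only on $D$ and on a bound for $\|\psi\|_{C^2}$.*

*Proof.* Since $|\nabla^2\zeta|=O(\psi^2)$,
$$
\text{any symmetric average of $\zeta$ over shifts of size $O(r)$ equals }\zeta+O(r^2\psi^2+r^4).\tag{10}
$$
By symmetry and a change of variables,
$$
\int\varphi_1G_r=\frac1{4r^2}\iint\chi_r(h)\,\varphi_1(u)\big(2|\delta_hf|^2+2|\delta_{-h}f|^2\big),
$$
$$
\int\varphi_2G_{2r}=\frac1{4r^2}\iint\chi_r(h)\,\frac{\varphi_2(u+h)+\varphi_2(u-h)}2\,|\delta_hf-\delta_{-h}f|^2 .
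$$
If both weights are replaced by $\zeta$, the parallelogram law turns the difference into $(4r^2)^{-1}\iint\zeta\chi_r|\delta_h^2f|^2$. By (10), the error in this replacement is at most a constant times
$$
r^2\|f\|_2^2+\iint\chi_r\psi^2\big(|\delta_hf|^2+|\delta_{-h}f|^2\big).
$$
Integrate the identity $|\delta_hf|^2+|\delta_{-h}f|^2=\delta_h^2(|f|^2)-2f\cdot\delta_h^2f$ against $\psi^2$. For $|h|\le r$ this gives
$$
\int\psi^2\big(|\delta_hf|^2+|\delta_{-h}f|^2\big)\le O(r^2)\|f\|_2^2+2\|f\|_2\,\|\psi^2\delta_h^2f\|_2 .
$$
Young's inequality completes the proof. ∎

The following rigidity lemma says that redistributing mass cannot compensate for bending.

**Lemma 4.** *Let $\pi(du,dZ)=du\,\pi_u(dZ)$ be a measure on $U_{11}\times\mathbb R^{D-m}$ with bounded support, where the $\pi_u$ are probability measures. Let $a$ be a Schwartz distribution on $U_{12}$. For $u\in U_{10}$ put*
$$
\Theta_r(u,Z)=(\phi_r*a)(u)-r^{-2}\int\chi_r(u-u')|Z-Z'|^2\,d\pi(u',Z').
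$$
*Suppose that, for a constant $\kappa$, we have $\Theta_{2r}-\Theta_r=\kappa$ at $\pi$-almost every point over $U_{10}$, for every dyadic $r\le1/2$. Then $\kappa=0$, and over $U_{10}$ the measure $\pi$ is carried by the graph of a function $f\in W^{1,4}_{\rm loc}(U_{10})$.*

*Proof.* Let $f(u)=\int Z\,d\pi_u$ and $v(u)=\int|Z-f(u)|^2d\pi_u$, both extended by zero. Averaging the hypothesis over $\pi_u$ gives, for dyadic $r\le1$,
$$
\phi_r*a-G_r-r^{-2}(c_0v+\chi_r*v)=g+\kappa\log_2r\qquad\text{a.e. on }U_{10},\tag{11}
$$
where $g(u)=\int\Theta_1(u,Z)\,d\pi_u$. Test (11) against a non-negative function in $C_c^\infty(U_{10})$ and let $r\to0$. The first term stays bounded and $G_r\ge0$. So $v=0$ almost everywhere on $U_{10}$.

Next we show that $f$ is smooth on some open set. For dyadic $r\le1/2$, define the smooth function
$$
f_r=\frac{r^{-2}\chi_r*f-\chi_1*f}{c_0(r^{-2}-1)} .
$$
Then $f_r\to f$ almost everywhere as $r\to0$. Expanding the squares in $\Theta_1-\Theta_r=-\kappa\log_2r$ shows that $|f|^2-2f\cdot f_r$ agrees almost everywhere with a smooth function on $U_{10}$. By subtraction, so does $f\cdot(f_r-f_{1/2})$.

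Let $E(u)\subset\mathbb R^{D-m}$ be the span of the vectors $f_r(u)-f_{1/2}(u)$ over all dyadic $r\le1/2$. Choose a point of $U_{10}$ where $\dim E(u)$ is maximal. On a neighbourhood $\Omega$ of this point, a fixed finite set of these vector fields is a basis of $E(u)$. Letting $r\to0$ shows that $f(u)-f_{1/2}(u)\in E(u)$ almost everywhere. The inner products of this vector with the basis are smooth, so $f$ agrees almost everywhere on $\Omega$ with a smooth function.

Consequently $G_r$ is locally bounded on $\Omega$ as $r\to0$. Testing (11) inside $\Omega$ gives $\kappa=0$.

Finally, take $\psi\in C_c^\infty(U_{10})$ and $\zeta=\psi^4$. By (11) and the symmetry of $\phi_r$,
$$
\int\zeta\,(G_r-G_{2r})=\big\langle a,(\phi_r-\phi_{2r})*\zeta\big\rangle=O(r^2).
$$
By Lemma 3, $r^{-4}\iint\zeta\chi_r|\delta_h^2f|^2$ stays bounded as $r\to0$. Locally this bound passes to mollifications of $f$, for which letting $r\to0$ bounds the Hessian in $L^2$. Hence $f\in W^{2,2}_{\rm loc}(U_{10})$. Since $f$ is bounded, the Gagliardo–Nirenberg inequality gives $f\in W^{1,4}_{\rm loc}(U_{10})$. ∎

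**Lemma 5.** *There is $R=R(D)\ge20$ with the following property. For every $d\in I_m$ and every Radon measure $\nu$, there is an integer $k\in[3,R]$ such that*
$$
\mathsf X^{(k)}(\nu)\le\tfrac12\mathsf X(\nu)+R\,\mathsf S_R(\nu).
$$

*Proof.* Suppose that $(d_j,\nu_j)$ is a counterexample for $R=j$. Since $j\mathsf S_j<\mathsf X^{(3)}\le C\nu_j(B_4)^3$, Lemma 1 applies. It suffices to show that, along a subsequence,
$$
\lim_{k\to\infty}\limsup_{j\to\infty}\ \mathsf X^{(k)}(\nu_j)/\mathsf X(\nu_j)=0 .\tag{12}
$$
Write $r=2^{-k}$. We may assume that one of the following two cases holds.

*Case 1: $\mathsf X(\nu_j)$ is bounded away from zero.* The first term in (6) tends to zero because $d_j\to m$. The third tends to zero because $\rho_r$ converges locally uniformly to a function that is constant on the support of $\nu_\infty$. Thus
$$
\limsup_j\mathsf X^{(k)}(\nu_j)\le C\int_{B_4}\Big\{r^{-m-2}\min_L\int_{B(y,40r)}\operatorname{dist}(\cdot,L)^2d\nu_\infty\Big\}^2d\nu_\infty(y).
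$$
The integrand is bounded. By (KP) it tends to zero almost everywhere as $r\to0$, which gives (12).

*Case 2: $\eta^2=\mathsf X(\nu_j)\to0$.* By (7), $\eta>0$ and $\mathsf S_j=o(\eta^2)$. Apply Lemma 2, and consider the image of $\nu'$ over $U_{11}$ under $(u,z)\mapsto(u,Z)=(u,z/\sqrt\eta)$.

By (iii) and (iv), the set $\{e>\eta^2\}$ contributes $o(1)$ to the integral of $1+|Z|^4$ over $U_{11}$, and to that of $(\rho_r-1)^2/\eta^2$ over $U_{10}$. Off this set, $Z$ is bounded. Along a subsequence, the image measures therefore converge to a measure $\pi$ as in Lemma 4, with convergence of moments in $Z$ up to order four. We may also assume that $a_j\to a$ and $(2^{d_j-m}-1)/\eta\to\kappa$.

By (iv), $(\rho_r-1)/\eta-\Theta_r(u,Z)\to0$ off $\{e>\eta^2\}$, locally uniformly over $U_{10}$. By (5), $\Theta_{2r}-\Theta_r=\kappa$ at $\pi$-almost every point there. Lemma 4 shows that $\kappa=0$ and that $Z=f(u)$ with $f\in W^{1,4}_{\rm loc}$. In particular, $\Theta_r(u,f(u))=g(u)$ is a locally bounded function that does not depend on $r$.

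Fix $k$. If $B_Q$ misses the limit plane, then $\nu(B_Q)=o(\eta^2)$ by (iii), and $Q$ contributes $o(\eta^2)$ to $\mathsf X^{(k)}$. For each other cube, let $U_Q$ be the disc of radius $21r$ about the projection of $x_Q$ on that plane. These discs have bounded overlap, and $\nu(B_Q)\le Cr^m$ for large $j$.

The first term in (6) is $o(\eta^2)$ because $\kappa=0$. To bound $b_Q$, use the plane $z=\sqrt\eta\,\lambda(u)$ with $\lambda$ affine. This gives $\limsup b_Q/\eta\le\min_\lambda\int_{U_Q}|f-\lambda|^2$. By the Hölder and Poincaré inequalities,
$$
\limsup_j\frac{\mathsf X^{(k)}(\nu_j)}{\eta^2}\le C\sum_Q\Big\{\min_H\int_{U_Q}|\nabla f-H|^4+\min_\theta\int_{U_Q}|g-\theta|^2\Big\},
$$
where $H$ ranges over constant matrices. Approximating $\nabla f$ in $L^4$ and $g$ in $L^2$ by continuous functions shows that the right side tends to zero as $k\to\infty$. This gives (12). ∎

**The first inequality in (4).** Let $\mathcal D$ be the union of the $\mathcal D_k$ with $k_0\le k\le k_1$. By bounded overlap,
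$$
\sum_{Q\in\mathcal D}\mathsf S_R(F,Q)\le C_R\sum_{k=k_0}^{k_1}\int_0^Rt^{2d}S(t2^{-k})\,dt\le C_R\,\mathcal R .\tag{13}
$$
For the last step, substitute $\epsilon=t2^{-k}$. The total weight of $S(\epsilon)\,d\epsilon/\epsilon$ is at most $C_R$, and it vanishes for $\epsilon>R2^{-k_0}$. For $\epsilon<2^{-k_1}$ it is at most $C(2^{k_1}\epsilon)^{2d+1}$, while $S(\epsilon)\le C(2^{k_1}\epsilon)^{-2d}W(2^{-k_1})$.

We select a family $\mathcal T\subset\mathcal D$, starting with all of $\mathcal D_{k_0}$. Whenever $Q$ is selected, apply Lemma 5 to $F^Q$ to obtain $k$. Then select the descendants of $Q$ that lie $k$ generations below it, provided they belong to $\mathcal D$. Summing Lemma 5 over $\mathcal T$ gives
$$
\sum_{\mathcal T}\mathsf X(F,Q)\le\sum_{\mathcal D_{k_0}}\mathsf X(F,Q)+\frac12\sum_{\mathcal T}\mathsf X(F,Q)+R\sum_{\mathcal T}\mathsf S_R(F,Q).
$$
By (3), all these sums are finite and the first on the right is at most $CW(2^{-k_0})$. Every cube of $\mathcal D$ lies at most $R$ generations below a selected cube. So (7) and (13) yield
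$$
\sum_{Q\in\mathcal D}\mathsf X(F,Q)\le C\mathcal R.\tag{14}
$$
By (3), the first term in (6) now gives $(d-m)^2\Sigma\le C\mathcal R$.

**A one-sided estimate.** Choose a smooth $\psi\ge0$ on $\mathbb R^D$, supported in $B_2$ and positive on $B_1$, such that the translates of $\zeta=\psi^4$ by $D^{-1/2}\mathbb Z^D$ sum to one. It is obtained by dividing a bump function by the fourth root of the sum of the fourth powers of its translates. Define
$$
T_r=\rho_r^2-\rho_{2r}^2-2\big\{K_r*(\rho_{2r}\nu)-K_{2r}*(\rho_r\nu)\big\}.
$$
For finite $\nu$, the term in braces has $\nu$-integral zero. We include it because it cancels the first order effect of a non-uniform mass distribution.

**Lemma 6.** *There are $c_1>0$, an integer $k\ge7$ and $R\ge20$, depending only on $D$, such that with $r=2^{-k}$,*
$$
\int\zeta\,T_r\,d\nu+c_1\mathsf B^{(k)}(\nu)\le c_1\mathsf B(\nu)+R\{\mathsf X(\nu)+\mathsf S_R(\nu)\}
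$$
*for every $d\in I_m$ and every Radon measure $\nu$.*

*Proof.* Fix $c_1$ and $k$, to be chosen at the end. Suppose that $(d_j,\nu_j)$ is a counterexample for $R=j$, and let $\mathsf H_j>0$ be the left side. Since $\mathsf H_j=O\{\nu_j(B_4)^3\}$, Lemma 1 applies. Lemma 2 then applies with $\eta^2=\mathsf H_j/j$.

Put $\xi_r=\rho_r-1$ and $\zeta_r=K_r*(\zeta\nu)$. By the symmetry of the kernels,
$$
\int\zeta\,T_r\,d\nu=\int\zeta\,(\xi_r^2-\xi_{2r}^2)\,d\nu+2\int(\zeta_{2r}\xi_r-\zeta_r\xi_{2r})\,d\nu .
$$
All integrals may be restricted to $\{y\in B_{19}:u\in U_4\}$. On this set $\xi_r$ and $\xi_{2r}$ have $L^2(\nu)$ norm $O(\eta)$, by (iv).

Let $\zeta_0(u)=\zeta(u,0)$, $\varphi_1=\phi_{2r}*\zeta_0$ and $\varphi_2=\phi_r*\zeta_0$. By (ii) and the Lipschitz property of the kernels and of $\zeta$, both $\zeta_{2r}(y)-\varphi_1(u)$ and $\zeta_r(y)-\varphi_2(u)$ are $O(|z|+b^{1/2}+\eta)$. Make these replacements and insert the expansion in (iv). By (ii), the terms containing $a_j$ contribute
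$$
2\eta\int\big\{\varphi_1\,(\phi_r*a_j)-\varphi_2\,(\phi_{2r}*a_j)\big\}\,du+O(\eta^2).
$$
This integral vanishes because convolutions commute. We are left with
$$
\int\zeta\,T_r\,d\nu=-2\int(\varphi_1q_r-\varphi_2q_{2r})\,d\nu'+O(\eta b^{1/2}+\eta^2).\tag{15}
$$
Since $\mathsf B^{(k)}=O(b)$, it follows that $j\eta^2=O(b+\eta^2)$. Hence $b>0$ and $\eta^2=o(b)$. If $m=D$, this is already a contradiction.

Project the measures $z\,\nu'/\sqrt b$ and $|z|^2\nu'/b$ to $U_{12}$, and pass to limits along a subsequence. By the Cauchy–Schwarz inequality, the limits have the form $f\,du$ and $|f|^2du+\tau$, where $\tau$ is a non-negative measure and $\|f\|_2^2+\tau(U_{12})\le1$. Extend $f$ by zero. From now on $\zeta_0,\varphi_1,\varphi_2$ refer to the limit plane. Expanding $|z-z'|^2$ gives
$$
\frac1b\int\varphi_1q_r\,d\nu'\longrightarrow\int\varphi_1G_r\,du+r^{-2}\int(c_0\varphi_1+\chi_r*\varphi_1)\,d\tau,
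$$
and similarly for $\varphi_2$ and $2r$.

By (10), the coefficient of $d\tau$ in the difference of these two limits is
$$
\tfrac32c_0r^{-2}\zeta_0+O(\zeta_0^{1/2}+r^2)\ge c_0r^{-2}\zeta_0-Cr^2 .
$$
Together with Lemma 3 and (15), this gives
$$
\limsup_j\frac1b\int\zeta\,T_r\,d\nu\le-c\,\mathsf G+Cr^2,\qquad
\mathsf G=r^{-2}\Big\{\iint\zeta_0\chi_r|\delta_h^2f|^2+\int\zeta_0\,d\tau\Big\}.\tag{16}
$$

It remains to bound $\mathsf B^{(k)}$. Cubes for which $B_Q$ misses the limit plane contribute $o(b)$. For the others, use the discs $U_Q$ from Lemma 5. As subsets of the limit plane they lie in $B_1$, so $\zeta_0\ge c$ on them. Testing $b_Q$ with the planes $z=\sqrt b\,\lambda(u)$ gives
$$
\limsup_j\frac{\mathsf B^{(k)}}b\le Cr^{-2}\sum_Q\Big\{\min_\lambda\int_{U_Q}|f-\lambda|^2+\tau(U_Q)\Big\}\le C\,\mathsf G.\tag{17}
$$
To see the last inequality, put $\bar f=\phi_{r/2}*f$. Then
$$
\bar f-f=\tfrac12\int\phi_{r/2}(h)\,\delta_h^2f\,dh,\qquad\nabla^2\bar f=\tfrac12\int\nabla^2\phi_{r/2}(h)\,\delta_h^2f\,dh .
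$$
Since $\chi_r\ge cr^{-m}$ on $U_{r/2}$, we get $|f-\bar f|^2+r^4|\nabla^2\bar f|^2\le C\int\chi_r|\delta_h^2f|^2dh$ pointwise. The second order Poincaré inequality for $\bar f$ on each $U_Q$ then gives (17).

The constants in (16) and (17) depend only on $D$. We can therefore fix $c_1=c_1(D)$ so small that $\limsup\mathsf H_j/b\le Cr^2$. On the other hand, $\mathsf H_j>c_1\mathsf B(\nu_j)\ge c\,c_1b$ for large $j$. This is a contradiction once $k=k(D)$ is large enough. ∎

**The second inequality in (4).** We may assume that $\sigma=m-d>0$. Apply Lemma 6 to $F^Q$ for each $Q\in\mathcal D_i$, multiply by $2^{-id}$, and sum over $Q$ and over $k_0\le i\le k_1$. The $\mathsf B$ terms telescope, with a loss of at most $CW(2^{-k_0})$ by (3). The $\mathsf X$ and $\mathsf S_R$ terms sum to at most $C\mathcal R$, by (13) and (14).

Put $V(t)=t^{2\sigma}\int(K_t*F)^2dF$, so that $V\asymp W$. The rescaled copies of $\zeta$ form a partition of unity, and the term in braces in $T_r$ integrates to zero. So the $T_r$ terms of generation $i$ add up to
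$$
r^{-2\sigma}\big\{V(r2^{-i})-4^{-\sigma}V(r2^{1-i})\big\}.
$$
Summing over $i$ gives $(1-4^{-\sigma})\Sigma\le C\mathcal R$. This proves (4), and with it Theorem 1. ∎

### Proof of Theorem 2

Both parts use the identity
$$
p_\epsilon(x)-2^{-d}p_{2\epsilon}(x)=p_{\epsilon,1}\left\{\frac{p_\epsilon(x)}{p_{\epsilon,1}}-\frac{p_{2\epsilon}(x)}{p_{2\epsilon,1}}\right\}+(2^{-d_\epsilon}-2^{-d})\,p_{2\epsilon}(x).\tag{18}
$$

**Part (a).** Suppose that $\omega(d)>0$ and that the upper limit is less than $c\,\omega(d)$. By (18) and $p_{\epsilon,1}^2\le p_{\epsilon,2}$, we have $S\le Cc\,\omega(d)W$ at all small radii. If $c$ is small enough, the integral in (1) can be absorbed in the left side. Writing $W_k=W(2^{-k})$, we obtain a finite $C'$ such that
$$
\sum_{k=k_0}^{k_1}W_k\le C'(W_{k_0}+W_{k_1})\qquad\text{for all sufficiently large }k_0\le k_1.\tag{19}
$$

The $L^2(F)$ norm of $p_\epsilon/p_{\epsilon,1}$ is at least one, and it changes by at most $\mathcal V_\epsilon^{1/2}$ when $\epsilon$ is doubled. At $\epsilon=2^{-k}$ it is therefore $O(k)$. Since $F$ has correlation dimension $d$, it follows that $\log W_k=o(k)$.

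For large $l$ and $0\le i\le l$, put $\Sigma_i=\sum_{|k-2l|\le i}W_k$. By (19), $\Sigma_i\le C'(\Sigma_i-\Sigma_{i-1})$ for $i\ge1$. Thus $\Sigma_l\ge(1+1/C')^lW_{2l}$, which contradicts $\log W_k=o(k)$.

**Part (b).** For integer $d$, take the uniform distribution on a $d$-dimensional cube, or a point mass if $d=0$. For other $d$, by (18) it suffices to find a compactly supported $F$ with
$$
F\{B(x,t)\}\le Ct^d\ \text{ for all }x,t,\qquad\lim_{\epsilon\to0}\epsilon^{-d}p_{\epsilon,1}\in[c,C],\qquad\limsup_{\epsilon\to0}S(\epsilon)\le C\omega(d).\tag{20}
$$
We first treat two families of exponent $s$, for which $S$ is computed with $d=s$.

*Cantor measures, $0<s<1$.* Starting from $[0,1]$, replace each interval by two subintervals at its ends. Give them relative masses $w_1=1/3$ and $w_2=2/3$, and relative lengths $w_i^{1/s}$. Call the intervals of this construction *cells*. A cell $J$ has mass $|J|^s$, so $p_\epsilon(x)\ge\epsilon^s/3$ for $x$ in the support and $\epsilon\le1$.

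Suppose that $s\le1/2$. The gap in each cell takes up at least $4/9$ of its length. So the smallest cell containing two points of the support at distance $t$ has length between $t$ and $9t/4$. This gives the upper bound on balls.

It also shows that $p_\epsilon(X)=p_{2\epsilon}(X)$ unless $X$ lies in a cell with length in $(\epsilon,9\epsilon/2]$. The negative logarithms of the lengths of the cells containing $X$ form a renewal process with mean step of order $1/s$. The process is non-lattice, because $\log3/\log2$ is irrational. By Blackwell's theorem (Feller, 1971, Chapter XI), the exceptional event has probability at most $Cs+o(1)$. Off that event, $|p_\epsilon-2^{-s}p_{2\epsilon}|\le Cs\epsilon^s$. Hence $\limsup S\le Cs$.

Suppose now that $s\ge1/2$, and put $\kappa=1-s$. The relative lengths lie in $[1/9,2/3]$, and the gap of a cell $J$ has length at most $C\kappa|J|$. Within $[0,1]$, a ball $B(x,\epsilon)$ consists, up to its endpoints, of maximal cells and parts of gaps. The parent of each maximal cell contains an endpoint of the ball, so there are at most $C$ maximal cells in each dyadic range of lengths. This gives the upper bound on balls. If $B(x,\epsilon)\subset[0,1]$, it also gives
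$$
\epsilon^{-s}p_\epsilon(x)=\sum_J(|J|/\epsilon)^s=\sum_J|J|/\epsilon+O(\kappa)=2-g_\epsilon(x)/\epsilon+O(\kappa),
$$
where $g_\epsilon(x)$ is the length of the part of the ball outside the maximal cells.

This remaining part lies in gaps of cells that contain an endpoint of the ball. Such cells of length at most $\epsilon$ contribute $O(\kappa\epsilon)$. The gaps of longer cells are at least $\epsilon/9$ apart, so boundedly many of them meet the ball. Each given one meets $B(X,\epsilon)$ with probability at most $C\epsilon^s$, and there are at most $C(2^i\epsilon)^{-s}$ cells with length in $(2^i\epsilon,2^{i+1}\epsilon]$. Thus
$$
\mathbb E\{g_\epsilon(X)/\epsilon\}^2\le C\kappa^2+C\sum_{i\ge0}2^{-is}\min(1,\kappa2^i)^2+o(1)\le C\kappa^s+o(1).
$$
Since $\kappa^s=\kappa^{1-\kappa}\le2\kappa$, we get $\limsup S\le C(1-s)$.

*Koch measures, $1<s\le s_1$.* Here $s_1$ is an absolute constant close to one. Let $w=(1/6,1/3,1/3,1/6)$, and choose $\alpha>0$ with $2w_1^{1/s}+2w_2^{1/s}\cos\alpha=1$, so that $\alpha^2=O(s-1)$. Let $\gamma:[0,1]\to\mathbb R^2$ be the self-similar curve from $(0,0)$ to $(1,0)$ defined as follows. On four consecutive parameter intervals of lengths $w_i$, it is a copy of itself scaled by $w_i^{1/s}$ and rotated by $0,\alpha,-\alpha,0$, respectively. We take the image of Lebesgue measure under $\gamma$.

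A parameter cell $J$ has a chord of length $|J|^{1/s}$. Chords of adjacent cells, of any generations, make an angle of at most $2\alpha$, because the first and last copies are not rotated.

Split a parameter interval $[t,t']$ of length $l$ into maximal cells. There are $O(1)$ of them with length of order $2^{-i}l$. The interval is covered by $O(1)$ consecutive cells with lengths in $(l/6,l]$. So the chords of the maximal cells with length of order $2^{-i}l$ make angles $O\{(i+1)\alpha\}$ with one fixed direction. The triangle inequality and projection on that direction give
$$
|\gamma(t)-\gamma(t')|=l^{1/s}\{1+O(s-1)\}.\tag{21}
$$
If $s_1$ is close enough to one, this gives the upper bound on balls and $p_{\epsilon,1}\ge c\epsilon^s$ for $\epsilon\le1$. It also gives $p_\epsilon(X)=2\epsilon^s\{1+O(s-1)\}$, except on an event of probability $O(\epsilon^s)$ near the ends of the curve. Hence $\limsup S\le C(s-1)^2$.

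*Existence of the limit.* For either family, put $H(t)=e^{st}p_{e^{-t},1}$. Distinguishing whether two independent points lie in the same first generation cell gives
$$
H(t)=\sum_iw_i\,H\big(t+s^{-1}\log w_i\big)+h(t),\qquad t\in\mathbb R .
$$
Here $e^{-st}h(t)$ is the probability that the points lie in different cells and within distance $e^{-t}$. This probability is monotone in $t$. It is eventually zero for the Cantor measures, and it is $O(e^{-2st})$ for the Koch measures by (21). So $h$ is directly Riemann integrable. The steps are non-lattice and $H(t)\le e^{st}$. By the key renewal theorem (Feller, 1971, Chapter XI), $H(t)$ converges as $t\to\infty$.

*Products.* Multiply one of these measures by the uniform distribution on $[0,1]^k$. At a point $(x,v)$ with $v$ farther than $2\epsilon$ from the boundary of the cube, the connection probability of the product is
$$
\epsilon^k\int_{y\in\mathbb R^k,\ |y|\le1}p_{\epsilon\sqrt{1-|y|^2}}(x)\,dy,
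$$
and likewise at radius $2\epsilon$. The other points have probability $O(\epsilon)$. By bounded convergence and Minkowski's inequality, the first two properties in (20) hold with exponent $s+k$, and $\limsup S$ grows by at most a factor $C$.

Finally, let $m<d<m+1\le D$. If $m\ge1$ and $d-m\le s_1-1$, use the Koch measure with $s=d-m+1$, and $k=m-1$. Otherwise use the Cantor measure with $s=d-m$, and $k=m$. In both cases the product lies in $\mathbb R^{m+1}\subset\mathbb R^D$ and satisfies (20). ∎

### Proof of Corollary 1

If the Wolff energy is finite, then $W(2^{-k})\to0$ as $k\to\pm\infty$, and Theorem 1 gives (2) with constant $c\,\omega(d)$. If it is infinite, then so is the left side of (2), by the theorem of Chousionis, Prat and Tolsa. Hence $c^*\ge c\,\omega(d)$.

Conversely, take $F$ as in (20), and let $F^\delta$ be its convolution with the uniform distribution on $B_\delta$. Below, $O(1)$ refers to $\delta\to0$ with $F$ fixed. The density of $F^\delta$ is at most $C\delta^{d-D}$, and $0<d<D$. So radii below $4\delta$ or above one contribute $O(1)$ to both integrals in (2).

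For $\epsilon\ge4\delta$ and $|y|\le\delta$, the mass $F^\delta\{B(x+y,\epsilon)\}$ lies between $p_{\epsilon-2\delta}(x)$ and $p_{\epsilon+2\delta}(x)$. By monotonicity and (20),
$$
\int_t^{2t}\{p_{\epsilon+2\delta}(x)-p_{\epsilon-2\delta}(x)\}^2\,\epsilon^{-2d-1}\,d\epsilon\le C\delta/t,\qquad t\ge4\delta .
$$
For $F^\delta$, the left side of (2) is therefore at most $C\omega(d)\log(1/\delta)+O(1)$, while the Wolff energy is at least $c\log(1/\delta)-O(1)$. Letting $\delta\to0$ gives $c^*\le C\omega(d)$. ∎
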